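# Learning Strategies with Arbitrarily Small Loss in Decentralized Matching Markets under an Unknown State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent in a decentralized matching market who must send offers before a common state, which moves every acceptance probability, is revealed. Dai and Jordan (2021) proved that a cutoff strategy is near-optimal when the state is known and the number of acceptances is replaced by its mean. We remove both restrictions. For every $\varepsilon>0$, we compute in polynomial time a set of offers whose exact expected payoff is within $\varepsilon\gamma$ of the best among all sets, where $\gamma$ is the penalty for one acceptance above the quota. This loss does not depend on the market size, the quota, or the distribution of the state. Cutoff strategies, however calibrated, can lose almost the whole payoff. We also learn the strategy from historical data at the minimax rate, and show that a running time polynomial in $1/\varepsilon$ is impossible unless P = NP.

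## 1 Introduction

A college that sends admission offers faces two kinds of uncertainty. One is aggregate: the college does not know how popular it will be this year. The other is individual: even at a given level of popularity, each student's answer is random. The first can move enrollment by a constant fraction of the quota $q$, and the second by about $\sqrt q$. Both depend on which students are admitted.

Dai and Jordan (2021) model this decision with agents (colleges), arms (students), and a scalar state in which all acceptance probabilities increase. Their main guarantee, Theorem 3, shows that pulling the arms above a utility cutoff loses at most the value of the unfilled part of the quota. It assumes a known state, and it uses a *fluid* payoff in which the penalty is charged on the expected number of acceptances. For an unknown state, their calibrated decentralized matching (CDM) procedure chooses among cutoffs (their Theorems 4 and 5). No bound is given against sets that are not cutoffs.

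This paper gives a guarantee against all sets of arms, under an unknown state, for the exact expected payoff. The loss is an arbitrarily small fraction of the penalty for one seat, even when the optimal payoff is of order $\gamma q$. Our algorithm, cumulant-calibrated matching (CCM), fixes a few cumulants of enrollment at a few states. Monotonicity in the state then controls the rest of the enrollment distribution well enough to leave a concave problem.

### 1.1 Related Work

**Decentralized Matching Markets.** Che and Koh (2016) show, for two colleges and a continuum of students, that aggregate uncertainty leads colleges to depart from their rankings. Dai and Jordan (2021) extend this description to an *oracle set*, but do not compute or learn it. Their multi-stage extension (Dai and Jordan, 2021b) again proves near-optimality at a fixed state for the fluid payoff.

**Simultaneous Offers and Overbooking.** The exact payoff has been studied for independent acceptances, which is the case of a known state. Kehne, Procaccia and Wang (2022) give multiplicative guarantees. Epstein and Ma (2022) prove ratios for cutoff policies that tend to one as the quota grows, provided utilities are bounded below. Freund and Zhao (2022) obtain a bounded additive loss, even online, with a constant that depends on a fixed list of customer types. By contrast, we allow correlation through the state, and our loss is arbitrarily small uniformly over instances.

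**Stochastic Knapsack Problems and Rounding.** Describing Bernoulli sums by low-order moments is an idea of Daskalakis and Papadimitriou (2015), used for stochastic knapsack by De (2018). Our use of a bounded number of integer variables follows Jansen (2010). Our rounding lemma is a deterministic, second-moment version of the sub-isotropic rounding of Bansal (2019). The new ingredient is an analysis that makes the errors small in absolute terms, although enrollment fluctuates by $\sqrt q$ and the number of states is unrestricted.

**Estimation under Monotonicity.** Our estimator adapts the argument of Marshall (1970), and our stability bound uses the idea behind the inequality of Fan and Lorentz (1954). Two-term rates like ours also arise in functional data analysis (Cai and Yuan, 2011).

### 1.2 Contributions and Outline

- We estimate acceptance probabilities with no smoothness in the state (Section 2, Theorem 1).
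- Our main result is a loss of $\varepsilon\gamma$ against all arm sets under an unknown state, for both the fluid and the exact payoff (Section 3, Theorem 2). We then determine the minimax loss of learned strategies (Theorem 3).
- We show that cutoffs can lose order $q$ and that the fluid optimum can lose order $\sqrt q$ (Section 4, Theorem 4). We also prove two hardness results (Theorem 5).

Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 Learning under an Unknown State

### 2.1 Utilities and Uncertain Preferences

We use the model of Dai and Jordan (2021), fixing one agent and the strategies of its opponents. There are $n$ arms. The agent has an integer quota $1\le q\le n$ and pays $\gamma>0$ for each acceptance above it. Arm $j$ has a score $v_j\in[0,1]$, a fit $e_j\in[0,1]$, and utility $u_j=v_j+e_j\le\gamma$.

A state $s^*\in[0,1]$ is drawn from a distribution $F$ and is hidden when the agent acts. Given $s^*=s$, pulled arms accept independently with probabilities $\pi_j(s)=\pi(s,v_j)$. Each $\pi_j$ is nondecreasing.

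### 2.2 Learning Acceptance Probabilities

The following conditions are used only in Theorems 1 and 3.

- **(A1)** The recorded past states $s^1,\dots,s^T$ and the new state $s^*$ are independent draws from an unknown $F$.
- **(A2)** In period $t$ the agent pulled $N$ arms and recorded their scores $v^t_l$ and responses $y^t_l$. The scores are drawn independently of each other and of the states, from a known density $g$ with $0<g_0\le g\le 1/g_0$. Given the states and scores, responses are independent.
- **(A3)** For every $s$, the derivative of $\pi(s,\cdot)$ of order $\lceil r\rceil-1$ is Hölder with exponent $r-\lceil r\rceil+1$ and constant $\Lambda$, where $r,\Lambda>0$.

Write $p_j(\omega)=\pi_j(F^{-1}(\omega))$ for $\omega\in(0,1)$, and define
$$\|p\|_*=\sup_{0\le a\le1}\Big|\int_a^1p(\omega)\,d\omega\Big|,\qquad \Delta_{N,T}=T^{-1/2}+(NT)^{-r/(2r+1)}.$$

Let $h=(NT)^{-1/(2r+1)}$, and take an interval of length $h$ in $[0,1]$ that contains $v_j$. Let $\mathcal K_j$ be the Legendre projection kernel at $v_j$ on this interval. Thus $|\mathcal K_j|=O(1/h)$, and $\int\mathcal K_jP=P(v_j)$ for polynomials $P$ of degree less than $r$. Rank the periods by increasing state, breaking ties at random, and put
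$$Z_j^t=\frac1N\sum_{l=1}^N\frac{y_l^t\,\mathcal K_j(v_l^t)}{g(v_l^t)},\qquad \widehat H_j(i)=\frac1T\sum_{t:\,\mathrm{rank}(t)>i}Z_j^t .$$
Among nondecreasing $[0,1]$-valued step functions on $T$ equal cells, let $\widehat p_j$ minimize $\max_{0\le i\le T}|\int_{i/T}^1\widehat p_j-\widehat H_j(i)|$. This is a linear program.

**Theorem 1.** *Under (A1)–(A3), $\mathbb E\|\widehat p_j-p_j\|_*\le C\Delta_{N,T}$ for every $j$, where $C$ depends only on $r,\Lambda,g_0$.*

## 3 Near-Optimal Strategies in Decentralized Matching

### 3.1 Algorithm

The input is a finite ordered list of states with probabilities $w_s$, together with the numbers $\pi_j(s),u_j,q,\gamma$, all rational. Appendix A.4 specifies each step below.

> **Algorithm 1: Cumulant-calibrated matching (CCM)**
>
> **Step 1.** Enumerate a state at which expected enrollment is near $q$, and a scale $\rho$ for the standard deviation there.
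>
> **Step 2.** Enumerate approximate values of a few cumulants of enrollment at a few quantiles of the state.
>
> **Step 3.** Subject to these values, maximize a concave surrogate payoff over fractional arm sets with an integer number of arms of each type.
>
> **Step 4.** Round each solution, nearly preserving the cumulants and the surrogate payoff.
>
> **Step 5.** Return the rounded set with the largest exact expected payoff.

### 3.2 Agent's Expected Payoff

For $B\subseteq[n]$, let $S_B$ be the number of acceptances and let $\mu_B(s)=\sum_{j\in B}\pi_j(s)$. The fluid payoff at state $s$ is
$$\mathcal U_s(B)=\sum_{j\in B}u_j\pi_j(s)-\gamma(\mu_B(s)-q)_+ .$$
The two calibrations of Dai and Jordan concern $\mathcal U(B)=\mathbb E\,\mathcal U_{s^*}(B)$ and $\mathcal U^{\min}(B)=\min_s\mathcal U_s(B)$. The expectation of the payoff the agent actually receives is
$$\mathcal W(B)=\sum_{j\in B}u_j\,\mathbb E\pi_j(s^*)-\gamma\,\mathbb E(S_B-q)_+ .$$

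**Theorem 2.** *Let $\mathcal V\in\{\mathcal U,\mathcal U^{\min},\mathcal W\}$. A deterministic algorithm, given an input of length $I$ and $\varepsilon\in(0,1)$, returns a set $\widehat B$ with*
$$0\le\max_{B\subseteq[n]}\mathcal V(B)-\mathcal V(\widehat B)\le\varepsilon\gamma .$$

*(i) For $\mathcal U$ and $\mathcal U^{\min}$, the algorithm is a dynamic program running in time polynomial in $I$ and $1/\varepsilon$.*

*(ii) For $\mathcal W$, the algorithm is CCM. It runs in time $f(\varepsilon)I^{O(1)}$, where $f$ is computable and the exponent is an absolute constant.*

We make two remarks. First, part (i) strengthens Theorems 3–5 of Dai and Jordan for their own objectives. The benchmark is the best of all $2^n$ sets, the state is unknown, and the loss is as small as desired.

Second, part (ii) is the substantial statement. A normal approximation of $S_B$ can already have an error of order $\gamma$, and independent rounding of a fractional solution can cost order $\gamma\sqrt q$. We control both errors through the identity
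$$\sum_{j\in B}|\pi_j(s)-\pi_j(s')|=|\mu_B(s)-\mu_B(s')|, \tag{1}$$
which follows from monotonicity. It says that between two states, every cumulant and the rounding variance are governed by the change in the mean.

### 3.3 Learned Strategies

The estimates $\widehat p_j$ define an input with $T$ equally likely states. Let $\widehat B$ be the output of Theorem 2 on this input.

**Theorem 3.** *Under (A1)–(A3), for $\mathcal V\in\{\mathcal U,\mathcal W\}$,*
$$\max_B\mathcal V(B)-\mathbb E\,\mathcal V(\widehat B)\le\varepsilon\gamma+C\gamma n\,\Delta_{N,T}.$$
*Conversely, for all $\gamma>1$ and all $n,q,N,T$, there is a pool of arms on which every data-driven rule has expected loss at least $c\min\{q,n-q\}\Delta_{N,T}$ under some model satisfying the assumptions. The constants $C,c>0$ depend only on $r,\Lambda,g_0$.*

For fixed $\gamma>1$ and $q/n$ bounded away from $0$ and $1$, the minimax loss is therefore of order $n\Delta_{N,T}$. In particular, the oracle payoff can be learned. The loss per arm is of order $T^{-1/2}$ once $N\ge T^{1/(2r)}$.

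For comparison, Theorem 2 of Dai and Jordan gives a root mean squared error of order $(T/\log T)^{-r/(2r+1)}$ for the log odds, assuming Sobolev smoothness in both state and score. Our class differs from theirs and $\|\cdot\|_*$ is a weaker norm, but it suffices to control the payoff.

## 4 Limits: Cutoffs, Fluid Payoffs and Computation

### 4.1 Cutoffs and Fluid Payoffs

Call $B$ a *cutoff set* if $j\in B$ and $u_i>u_j$ imply $i\in B$.

**Theorem 4.** *Let $\gamma=2$ and $q\ge2$.*

*(i) For every $\theta\in(0,1/2)$ there is a two-state instance with $\mathcal U=\mathcal W$ in which the optimum is at least $q$ and every cutoff set earns at most $2\theta q$.*

*(ii) There is a one-state instance in which every cutoff set and every maximizer of $\mathcal U$ loses at least $\sqrt{q/12}-1$ in $\mathcal W$.*

Part (i) quantifies the effect identified by Che and Koh (2016). Part (ii) is similar to an example of Freund and Zhao (2022). Together they show that neither restriction in the earlier cutoff guarantee can be removed by a better analysis of cutoffs.

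### 4.2 Computation

**Theorem 5.** *Suppose that $\mathrm P\ne\mathrm{NP}$.*

*(i) No algorithm achieves loss $\varepsilon\gamma$ for $\mathcal W$ in time polynomial in $I$ and $1/\varepsilon$.*

*(ii) If the $\pi_j$ need not be monotone, then for some fixed $\varepsilon>0$ no polynomial-time algorithm achieves loss $\varepsilon\gamma$, for either $\mathcal U$ or $\mathcal W$.*

## 5 Discussion

Monotonicity in one hidden state allows an agent to come within any fraction of one seat's penalty of its optimal payoff. The guarantee for $\mathcal W$ is theoretical, since our $f(\varepsilon)$ is very large. The output may pass over a better arm for a more predictable one, so it does not inherit the fairness of CDM. Theorem 4 shows that this is unavoidable for a near-optimal strategy. We have treated best responses to fixed opponents. Equilibria, the worst-case version of $\mathcal W$, and multidimensional states are left open.

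## Appendix A. Technical Proofs

### A.1 Proof of Theorem 1: Estimation of Acceptance

Write $s^t=F^{-1}(\omega^t)$ with independent uniform $\omega^t$. Given the data, the order of the $\omega^t$ within a tie is uniformly random. We may therefore take the ranks to be those of the $\omega^t$.

Taylor expansion at $v_j$ and the bound on $\mathcal K_j$ give
$$|\mathbb E[Z_j^t\mid\omega^t]-p_j(\omega^t)|\le Ch^r,\qquad \mathrm{Var}(Z_j^t\mid\omega^t)\le C/(Nh).$$
For any i.i.d. pairs $(\omega^t,Z^t)$, symmetrization followed by Doob's $L^2$ inequality, with the terms sorted by $\omega^t$, gives
$$\mathbb E\sup_a\Big|\frac1T\sum_tZ^t\mathbf 1\{\omega^t>a\}-\mathbb E[Z^1\mathbf 1\{\omega^1>a\}]\Big|\le4\sqrt{\mathbb E(Z^1)^2/T}.$$
Evaluate this at the order statistics $a=\omega_{(i)}$, with $\omega_{(0)}=0$. Taking $Z^t=1$ gives $\mathbb E\max_i|\omega_{(i)}-i/T|\le4/\sqrt T$. Taking $Z^t=Z_j^t$ then shows that $E_j=\max_i|\widehat H_j(i)-\int_{i/T}^1p_j|$ satisfies
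$$\mathbb EE_j\le C\big(h^r+T^{-1/2}+(NTh)^{-1/2}\big)\le C\Delta_{N,T}.$$
The cell averages of $p_j$ are feasible for the linear program and have objective value $E_j$. Hence $\|\widehat p_j-p_j\|_*\le2E_j+1/T$. ∎

### A.2 Proof of Theorem 2(i): Fluid Payoffs

Number the states $1,\dots,K$ and let $D=\lceil n/\varepsilon\rceil$. In the penalty of $\mathcal U$, round each $\pi_j(s)$ down to a multiple of $1/D$. This preserves monotonicity and raises every payoff by an amount in $[0,\varepsilon\gamma]$. Denote the rounded means by $\tilde\mu_B$.

Every $B$ satisfies $\tilde\mu_B(t)\le q<\tilde\mu_B(t+1)$ for some $t\in\{0,\dots,K\}$, where a condition on a nonexistent state is omitted. For fixed $t$, the rounded penalty of these sets is $\gamma\sum_{s>t}w_s(\tilde\mu_B(s)-q)$, so their payoff is affine in $\mathbf 1_B$. The knapsack dynamic program indexed by $(D\tilde\mu_B(t),D\tilde\mu_B(t+1))\in\{0,\dots,nD\}^2$ maximizes it exactly. Take the best $t$.

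For the worst case, monotonicity and $0\le u_j\le\gamma$ give
$$\mathcal U^{\min}(B)=\min\Big\{\sum_{j\in B}u_j\pi_j(1),\ \gamma q-\sum_{j\in B}(\gamma-u_j)\pi_j(K)\Big\}.$$
Round the terms of the first sum down to multiples of $\gamma/D$. For each rounded total, minimize the second sum by dynamic programming. The best resulting set loses at most $\varepsilon\gamma$. ∎

### A.3 Lemmas for the Exact Payoff

In A.3 and A.4, $C$ and the constants in $O(\cdot)$ are absolute. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi(z)=\phi(z)+z\Phi(z)$. For standard normal $Z$ we have $\mathbb E(d+\sigma Z)_+=\sigma\psi(d/\sigma)$, read as $d_+$ when $\sigma=0$. Its derivative in $\sigma$ is $\phi(d/\sigma)$. We also use the identity
$$|x|=c_0\int_{\mathbb R}\frac{1-\cos\theta x}{\theta^2}\,d\theta, \tag{2}$$
where $c_0$ is an absolute constant.

The $l$th cumulant of a Bernoulli($p$) variable is a polynomial $P_l(p)$, with $P_1=p$ and $P_{l+1}=p(1-p)P_l'$. Let $A_k\ge1$ be an integer bounding the Lipschitz constants of $P_1,\dots,P_k$ on $[0,1]$.

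Below, $S$ is a sum of independent Bernoulli variables with cumulants $\kappa_l$, and $d=\kappa_1-q$, $\sigma^2=\kappa_2$. The recursion gives $|\kappa_3|\le\sigma^2$ and $|\kappa_l|\le A_k\sigma^2$ for $2\le l\le k$. The first lemma is a classical Edgeworth expansion in the uniform form we need.

**Lemma 6.** *If $\sigma\ge1$ and $z=d/\sigma$, then*
$$\mathbb E(S-q)_+=\sigma\psi(z)-\frac{\kappa_3}{6\sigma^2}z\phi(z)+O(1/\sigma).$$

*Proof.* Let $\chi$ be the characteristic function of $S-\kappa_1$. Let $\nu$ be the signed measure with Fourier transform $\chi_0(\theta)=e^{-\sigma^2\theta^2/2}(1+\kappa_3(i\theta)^3/6)$. It has mass one and mean zero. Moreover,
$$\int(d+x)_+\,d\nu(x)=\Big(1+\frac{\kappa_3}6\,\partial_d^3\Big)\sigma\psi(d/\sigma),$$
which equals the two main terms. By $x_+=(x+|x|)/2$ and (2), the error is at most $C\int|\chi-\chi_0|\theta^{-2}d\theta$.

The second derivative of $\log(1-p+pe^{i\theta})$ is $-p(1-p)e^{i\theta}/(1-p+pe^{i\theta})^2$. Its fourth derivative is therefore $O(p(1-p))$ on $|\theta|\le1$, and on this range
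$$\log\chi(\theta)=-\sigma^2\theta^2/2+\kappa_3(i\theta)^3/6+O(\sigma^2\theta^4).$$
Using $|e^w-1-w|\le|w|^2e^{|w|}$, for a small absolute $\theta_0>0$ we obtain
$$|\chi-\chi_0|\le C(\sigma^2\theta^4+\sigma^4\theta^6)e^{-\sigma^2\theta^2/4}\qquad(|\theta|\le\theta_0).$$
This range contributes $O(1/\sigma)$.

For $|\theta|>\theta_0$, use $|\chi(\theta)|\le e^{-\sigma^2(1-\cos\theta)}$. This bound has integral $O(1/\sigma)$ over each period, and the weights $\theta^{-2}$ are summable over periods. Finally, $\int|\chi_0|=O(1/\sigma)$. ∎

Fix a rational $\delta\in(0,1/2]$ and put $L=\delta^{-3}\ge8$. For $\rho\ge1$, define the surrogate penalty and the *correction*
$$\Psi(\mu)=\rho\,\psi\Big(\frac{\mu-q}\rho\Big),\qquad c(S)=\mathbb E(S-q)_+-\Psi(\mathbb ES).$$
Define the *signature* $\xi$ of $S$ by
$$\xi_1=\frac{\kappa_1-q}\rho,\qquad \xi_2=\frac{\kappa_2-\rho^2}\rho,\qquad \xi_l=\frac{\kappa_l}{\rho^2}\quad(l\ge3). \tag{3}$$
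Call $S$ *admissible* if $|\xi_2|\le|\xi_1|+5$. In that case
$$\max(\sigma^2,\rho^2)\le\rho^2(|\xi_1|+6). \tag{4}$$

**Lemma 7.** *There are $k\ge3$ and a rational $\eta\in(0,\delta]$, computable from $\delta$ alone, such that for every $\rho\ge1$ and all admissible $S,S'$:*

*(a) $|c(S)|\le C$;*

*(b) $|c(S)|\le C\delta$ if $|\xi_1|\ge L/2$;*

*(c) $|c(S)-c(S')|\le C\delta$ if $\max_{l\le k}|\xi_l-\xi_l'|\le\eta$.*

*Proof.* Write $c(S)=c_1+c_2$, where
$$c_1=\mathbb E(S-q)_+-\sigma\psi(d/\sigma),\qquad c_2=\int_\rho^\sigma\phi(d/y)\,dy .$$
Since $|\sigma-\rho|\le|\xi_2|$, (4) gives
$$|c_2|\le(|\xi_1|+5)\exp\Big(-\frac{\xi_1^2}{2|\xi_1|+12}\Big)\le\frac C{1+|\xi_1|}.$$

(a) If $\sigma\ge1$, Lemma 6 bounds $c_1$. Otherwise both terms of $c_1$ are within $1$ of $d_+$.

(b) If $\sigma\ge1/\delta$, Lemma 6 and (4) give $|c_1|\le C\sigma^2/d^2+C\delta\le C\delta$. Otherwise note that any centered $Y$ of variance $\sigma^2$ satisfies
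$$0\le\mathbb E(d+Y)_+-d_+\le\mathbb E(|Y|-|d|)_+\le\sigma^2/(4|d|).$$
As $|d|\ge L/2$, this gives $|c_1|\le\delta$.

(c) By (b) we may assume $|\xi_1|,|\xi_1'|\le L$. There are two cases.

*Case (I): $\rho\ge L^4$.* Here $\sigma-\rho=\xi_2/2+O(L^2/\rho)$ and $\kappa_3/\sigma^2=\xi_3+O(L/\rho)$, with $|\xi_3|\le2$. Also $d/y=\xi_1+O(L^2/\rho)$ for $y$ between $\rho$ and $\sigma$. Lemma 6 yields
$$c(S)=\phi(\xi_1)\Big(\frac{\xi_2}2-\frac{\xi_1\xi_3}6\Big)+O(L^3/\rho).$$
The remainder is $O(\delta)$, and the main term is $O(L)$-Lipschitz on this range. Any $\eta\le\delta/L$ suffices.

*Case (II): $\rho<L^4$.* Then $X=S-q$ has $|\mathbb EX|\le L^5$ and variance at most $L^8(L+6)$. A centered variable $Y$ with $|Y|\le1$ satisfies $\mathbb Ee^{\lambda Y}\le\exp(e^{|\lambda|}\mathbb EY^2)$. Hence
$$\mathbb Ee^{2|X|/\delta}\le M_\delta:=2\exp\big(2L^5/\delta+L^8(L+6)e^{2/\delta}\big).$$
Apply (2) to $\mathbb E|X|$. The range $|\theta|>1/\delta$ contributes $O(\delta)$. On the rest, replace the cosine by its Taylor polynomial of degree $k$. The error is at most
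$$C\,\mathbb E|X/\delta|^{k+1}/(k+1)!\le C2^{-k}M_\delta .$$
Choose $k\ge3$ with $2^{-k}M_\delta\le\delta$.

Then $\mathbb EX_+$ is within $C\delta$ of a polynomial, depending only on $\delta$, in the first $k$ cumulants of $X$. These cumulants lie in a box determined by $\delta$, and they differ between $S$ and $S'$ by at most $L^8\eta$. The polynomial has a computable Lipschitz bound on the box, and $\Psi$ is $1$-Lipschitz. So a computable $\eta$ suffices. ∎

**Lemma 8.** *For all real $\mu,\mu'$,*
$$\Psi(\mu')-\Psi(\mu)-\Psi'(\mu)(\mu'-\mu)\le\frac{2\alpha(\mu'-\mu)^2}{\rho+|\mu-q|}$$
*with $\alpha=1$. One may take $\alpha=\delta$ if both $\mu,\mu'\ge q+\rho L/2$ or both $\mu,\mu'\le q-\rho L/2$.*

*Proof.* By scaling, it suffices to bound the remainder of $\psi$ between $z$ and $z'$ by $2\alpha(z'-z)^2/(1+|z|)$. We have $\psi''=\phi$. On the relevant line or half-line, $(1+|y|)\phi(y)\le\alpha$ and $\int\phi\le\alpha$.

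If $|z'-z|\le(1+|z|)/2$, then $\psi''\le2\alpha/(1+|z|)$ between $z$ and $z'$, and Taylor's theorem applies. Otherwise the remainder is at most $\alpha|z'-z|\le2\alpha(z'-z)^2/(1+|z|)$. ∎

**Lemma 9.** *Partition $[n]$ into types, and let $x\in[0,1]^n$ have an integer sum on each type. Let $M$ be an $m\times n$ matrix, each row of which varies by at most $\beta$ within each type. Let $Q$ be positive semidefinite and let $\ell\in\mathbb R^n$. For rational data, one can find in polynomial time $y\in\{0,1\}^n$ with*
$$\|M(y-x)\|_\infty\le4m\beta,\qquad \ell^{\mathsf T}(y-x)+(y-x)^{\mathsf T}Q(y-x)\le4\sum_jQ_{jj}x_j .$$

*Proof.* Start at $y=x$, and consider the potential
$$\mathcal P(y)=\ell^{\mathsf T}(y-x)+(y-x)^{\mathsf T}Q(y-x)+4\sum_jQ_{jj}y_j(1-y_j).$$
Suppose that the set $J$ of fractional coordinates is nonempty. Let $E$ be the space of vectors $b$ supported on $J$ that sum to zero on each type and, if $|J|>4m$, also satisfy $Mb=0$. A type that meets $J$ contains at least two of its elements. So there are at most $|J|/2$ type constraints, and $\dim E>|J|/4$.

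The form $b^{\mathsf T}Qb-4\sum_jQ_{jj}b_j^2$ on $\mathbb R^J$ has at most $|J|/4$ positive eigenvalues. Indeed, rows of $Q$ with $Q_{jj}=0$ vanish. After scaling the other coordinates to give unit diagonal, the trace is at most $|J|$, so at most $|J|/4$ eigenvalues exceed $4$.

Hence the form is nonpositive at some nonzero $b\in E$, which symmetric Gaussian elimination finds. The potential is concave along $b$. Move along this line to the better of its two endpoints in the cube. This does not increase $\mathcal P$, and it shrinks $J$. The directions depend only on $J$ and the input, so bit lengths grow by a polynomial amount per step.

After at most $n$ steps, $y$ is integral, and $\mathcal P(y)\le\mathcal P(x)$ gives the second inequality. The vector $My$ is constant until $|J|\le4m$. The remaining displacement has at most $4m$ nonzero entries, each in $[-1,1]$, and sums to zero on each type. This gives the first inequality. ∎

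### A.4 Proof of Theorem 2(ii): Exact Payoff

We use the following result (Lenstra, 1983, Section 5; Kannan, 1987). A bounded rational mixed-integer linear program with $p$ integer variables can be solved exactly in time bounded by a computable function of $p$ times a fixed polynomial in its length.

Rescale so that $\gamma=1$, and put $a_j=u_j\mathbb E\pi_j(s^*)\ge0$. Sets of size at most $q$ incur no penalty, so some optimal set $B^*$ has $|B^*|\ge q$. Take $k,\eta$ from Lemma 7, and set
$$A=A_k,\qquad\zeta=\frac\eta{8A},\qquad R=\Big\lceil\frac{2L/\zeta+2}\delta\Big\rceil .$$
The proof has six steps.

**Step 1: The scale.** Add states of probability zero, as follows. In a new first state all $\pi_j$ are $0$, and in a new last state all are $1$. Between neighboring states, raise the $\pi_j$ one at a time. The list remains monotone and of polynomial length.

Now $\mu_{B^*}$ rises from $0$ to $|B^*|\ge q$ in steps of at most one. So there is a state $s_0$ with $|\mu_{B^*}(s_0)-q|\le1$. Let $\sigma_0^2$ be the variance of enrollment from $B^*$ at $s_0$, and let $\rho=\lfloor\sigma_0\rfloor+1\le n+1$. The algorithm tries every pair $(s_0,\rho)$, and we analyze the correct one.

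For $x\in[0,1]^n$, let $\mu_x(s)=\sum_jx_j\pi_j(s)$. Define $\xi^x(s)\in\mathbb R^k$ by (3) with $\kappa_l=\sum_jx_jP_l(\pi_j(s))$. This is affine in $x$. Write $\xi^*$ when $x=\mathbf 1_{B^*}$. As in (1), and since $P_2$ is $1$-Lipschitz,
$$\begin{aligned}
|\xi_2^x(s)-\xi_2^x(s')|&\le|\xi_1^x(s)-\xi_1^x(s')|,\\
\|\xi^x(s)-\xi^x(s')\|_\infty&\le A\,|\xi_1^x(s)-\xi_1^x(s')|.
\end{aligned}\tag{5}$$
We have $|\xi_1^*(s_0)|\le1$ and $|\xi_2^*(s_0)|\le2$. The first line of (5) therefore gives
$$\|\xi^x(s_0)-\xi^*(s_0)\|_\infty\le1\ \Longrightarrow\ |\xi_2^x(s)|\le|\xi_1^x(s)|+5\ \text{ for all }s. \tag{6}$$

**Step 2: Checkpoints.** The *checkpoints* are the first state, the last state, $s_0$, and the quantiles $\min\{s:\sum_{s'\le s}w_{s'}\ge i/R\}$ for $1\le i\le R$. A *gap* is the set of states strictly between consecutive checkpoints. Each gap has probability at most $1/R$.

Label a checkpoint *low* if $\xi_1^*<-L$ there, *high* if $\xi_1^*>L$, and *central* otherwise. The state $s_0$ is central. By (4) and (6), $\|\xi^*\|_\infty\le A(L+7)$ at central checkpoints. Cover this box with closed cubes of side $\zeta$, and record for each central checkpoint a cube containing $\xi^*$.

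The labels and cubes form a *pattern*. The number of possible patterns is bounded in terms of $\delta$. The algorithm tries all of them, and we again analyze the correct one.

Divide the states into three classes.

- A state is *outer* if it is at or below a low checkpoint, or at or above a high one.
- A state is *regular* if it is a central checkpoint, or lies in a gap between two central checkpoints at which the values of $\xi_1^*$ differ by at most $\zeta$.
- All other states are *exceptional*.

Since $\xi_1^*$ is monotone, exceptional states occupy at most $2L/\zeta+2$ gaps. Their total probability is at most $\delta$.

**Step 3: The relaxation.** Let $M$ have the rows $(P_l(\pi_j(s)))_{j\in[n]}$, for $l\le k$ and $s$ a checkpoint. It has $m\le k(R+3)$ rows. Put $\tau=\zeta/(4mA)$. Two arms have the same *type* if $\lfloor\pi_j(s)/\tau\rfloor$ agrees at every checkpoint. The number of types is bounded in terms of $\delta$, and each row of $M$ varies by at most $A\tau$ within a type.

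Consider the concave function
$$G(x)=\sum_ja_jx_j-\sum_sw_s\Psi(\mu_x(s)).$$
Restrict to those $x\in[0,1]^n$ that have an integer sum on each type and follow the pattern. This means that $\xi_1^x\le-L$ at low checkpoints, $\xi_1^x\ge L$ at high ones, and $\xi^x$ lies in the recorded cube at central ones. The vector $\mathbf 1_{B^*}$ is feasible.

On $[0,n]$, approximate $\Psi$ within $\delta$ by a maximum of $O(n/\delta)$ rational affine functions, obtained by rounding tangent lines. Maximizing the approximate $G$ is a mixed-integer linear program with one integer variable per type. Its solution $x$ satisfies
$$G(x)\ge G(\mathbf 1_{B^*})-2\delta. \tag{7}$$

**Step 4: Rounding.** Let $\bar s$ be the first checkpoint met when moving from $s$ toward $s_0$, with $\bar s=s$ if $s$ is a checkpoint. Put $\alpha_s=\delta$ for outer states and $\alpha_s=1$ otherwise. These weights depend only on the pattern. Define $Q$ by
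$$b^{\mathsf T}Qb=\sum_s\frac{4w_s\alpha_s}{\rho+|\mu_x(s)-q|}\Big(\sum_jb_j\big(\pi_j(s)-\pi_j(\bar s)\big)\Big)^2 .$$
Let $\ell$ be rational and within $\delta/n$ of $-\nabla G(x)$ in each coordinate. Apply Lemma 9 with $\beta=A\tau$, obtaining $y=\mathbf 1_B$. At every checkpoint, each of the first $k$ cumulants changes by at most $\zeta$, and hence so does each coordinate of the signature.

Write $z(s)=\xi_1^x(s)$. By monotonicity, at an outer state $z(s)$ and $\xi_1^y(s)$ are both at least $L/2$ or both at most $-L/2$. So Lemma 8 applies at every state with $\alpha=\alpha_s$. Also,
$$(\mu_y(s)-\mu_x(s))^2\le2\zeta^2+2\Big(\sum_j(y_j-x_j)\big(\pi_j(s)-\pi_j(\bar s)\big)\Big)^2 .$$
Summing over states and using Lemma 9, we get
$$G(x)-G(y)\le\delta+4\zeta^2+4\sum_jQ_{jj}x_j .$$
The differences $\pi_j(s)-\pi_j(\bar s)$ have a common sign and magnitude at most one. Therefore
$$\sum_jQ_{jj}x_j\le4\sum_sw_s\alpha_s\frac{|z(s)-z(\bar s)|}{1+|z(s)|}.$$
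Since $\bar s$ lies between $s$ and $s_0$, and $|z(s_0)|\le2$, each fraction is at most $2$. Outer and exceptional states thus contribute $O(\delta)$. At regular states the numerator is at most $3\zeta$, because $z$ is within $\zeta$ of $\xi_1^*$ at central checkpoints. Together with (7), this gives
$$G(y)\ge G(\mathbf 1_{B^*})-C\delta. \tag{8}$$

**Step 5: The correction.** Let $c_B(s)$ be the correction $c(S)$ for enrollment from $B$ at state $s$. By definition,
$$\mathcal W(B)=G(\mathbf 1_B)-\sum_sw_sc_B(s),$$
and the same holds for $B^*$. At central checkpoints $\|\xi^y-\xi^*\|_\infty\le2\zeta$. By (6), both enrollments are admissible at every state.

Suppose that $s$ is regular and lies in a gap. Between the two bounding checkpoints, $\xi_1^*$ rises by at most $\zeta$ and $\xi_1^y$ by at most $5\zeta$. Then (5) gives
$$\|\xi^y(s)-\xi^*(s)\|_\infty\le5A\zeta+2\zeta+A\zeta\le\eta .$$
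This bound also holds at central checkpoints. Lemma 7(c) gives $|c_B(s)-c_{B^*}(s)|\le C\delta$ at all regular states.

At outer states the same bound follows from Lemma 7(b). Exceptional states contribute at most $C\delta$ in total, by Lemma 7(a). With (8), we conclude that $\mathcal W(B)\ge\mathcal W(B^*)-C\delta$.

**Step 6: The output.** The algorithm discards infeasible guesses. It evaluates $\mathcal W$ exactly for each remaining candidate, by convolving the Bernoulli distributions at each state, and returns the best. Choose $\delta\le\min\{1/2,\varepsilon/C\}$. There are polynomially many pairs $(s_0,\rho)$, while the numbers of patterns and of integer variables are bounded by computable functions of $\delta$. The running time is therefore $f(\varepsilon)I^{O(1)}$. ∎

### A.5 Proof of Theorem 3: Minimax Loss

**Step 1: Stability.** Let $\widehat{\mathcal V}$ be the payoff in the estimated model. We claim that for every $B$,
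$$|\widehat{\mathcal V}(B)-\mathcal V(B)|\le2\gamma\sum_j\|\widehat p_j-p_j\|_* . \tag{9}$$
The utility terms contribute at most half of this bound. For the penalty, interpolate by $p^\lambda=(1-\lambda)p+\lambda\widehat p$. The derivative in $\lambda$ of the expected excess over the quota is
$$\sum_{j\in B}\int_0^1(\widehat p_j-p_j)(\omega)\,k_j^\lambda(\omega)\,d\omega .$$
For $\mathcal W$, $k_j^\lambda(\omega)$ is the probability under $p^\lambda(\omega)$ that at least $q$ arms of $B\setminus\{j\}$ accept. For $\mathcal U$, it is $\mathbf 1\{\sum_{i\in B}p_i^\lambda(\omega)>q\}$, and the formula holds for almost every $\lambda$.

In both cases $k_j^\lambda$ is nondecreasing with values in $[0,1]$. It is thus an average of indicators of intervals ending at $1$. So the $j$th integral is at most $\|\widehat p_j-p_j\|_*$ in absolute value, which proves (9). The upper bound follows from (9) and Theorems 1 and 2.

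**Step 2: A hard pool.** Let $\alpha_0=\min\{1,\Lambda\}/4$, $u=1/(1+\alpha_0)$, and $M=\min\{q,n-q\}$. Take $q$ arms of score $0$ and utility $1$, and $M$ *test arms* of score $1/2$ and utility $u$. Any remaining arms have score and utility $0$.

There are two states. In the high state, of probability $\theta$, all arms accept. In the low state the acceptance probability is $\alpha(v)$, where $\alpha(0)=0$. No penalty arises in the low state, so $\mathcal U=\mathcal W$. The best set with $b$ test arms adds $q-b$ arms of utility $1$, and earns
$$\theta q+b\beta,\qquad\beta=u\big[(1-\theta)\alpha(1/2)-\theta\alpha_0\big].$$
Under two models with opposite values of $\beta$, the losses of any set therefore sum to at least $M|\beta|$. If the two laws of the data have Kullback–Leibler divergence at most one, Le Cam's two-point argument gives expected loss at least $cM|\beta|$ under one of them.

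**Step 3: Two pairs of models.** Let $c_1>0$ be small. First take $\alpha(v)=2\alpha_0v$ and $\theta=1/2\pm c_1/\sqrt T$. The divergence is $O(c_1^2)$, and $|\beta|$ is of order $T^{-1/2}$.

Next take $\theta=1/2$ and
$$\alpha(v)=2\alpha_0v\pm c_1h^r\chi\big((v-1/2)/h\big),$$
where $\chi$ is smooth, supported on $[-1/4,1/4]$, and has $\chi(0)=1$. For small $c_1$, (A3) holds and the perturbed probabilities stay in $[\alpha_0/4,1/2]$. The divergence is $O(c_1^2NTh^{2r+1})=O(c_1^2)$, and $|\beta|$ is of order $h^r$. The larger of the two lower bounds proves the claim. ∎

### A.6 Proof of Theorem 4: Loss of Cutoffs

(i) Take $q$ safe arms of utility $1$ that always accept. Add $M=\lceil4q/\theta\rceil$ arms of utility $3/2$ that accept exactly in the high state, which has probability $\theta$. Give all arms fit $1/2$. Responses are determined by the state, so $\mathcal U=\mathcal W$. The safe arms alone earn $q$.

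Any realized payoff is at most $2q-\sum(2-u_j)$, where the sum runs over accepting arms. A set with no safe arm therefore earns at most $2\theta q$. A cutoff set with a safe arm contains all $M$ other arms, and earns at most $2q-\theta M/2\le0$.

(ii) Take $q$ safe arms as above, and $2q$ arms of utility $1+1/q$ that accept with probability $1/2$. A set with $b$ arms of the second kind has
$$\mathcal U(B)=q+\frac b{2q}-|\mathbb ES_B-q|,\qquad\mathcal W(B)=q+\frac b{2q}-\mathbb E|S_B-q|.$$
The unique maximizer of $\mathcal U$ consists of these $2q$ arms, and it is a cutoff set.

Consider any cutoff set. If $b<q$, then $\mathbb E|S_B-q|\ge q/2$. If $b\ge q$, symmetry and the fourth-moment inequality for the binomial give $\mathbb E|S_B-q|\ge\mathbb E|S_B-\mathbb ES_B|\ge\sqrt{b/12}$. So $\mathcal W(B)\le q+1-\sqrt{q/12}$, while the safe arms earn $q$. ∎

### A.7 Proof of Theorem 5: Hardness

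In both reductions $q=1$, and the arms are the vertices of a graph, with distinct scores and utility $1$.

(i) Deciding whether a cubic graph has an independent set of size $k\in[n]$ is NP-hard (Garey and Johnson, 1979). Let the graph have $m$ edges. Take $K=2m$ equally likely states, and assign edge $s$ to states $s$ and $K+1-s$. Let $b_{js}$ indicate that $j$ is an endpoint of the edge assigned to $s$. Put
$$\pi_j(s)=\lambda(s+b_{js}),\qquad\lambda=\frac1{4Kn^3(K+1)^3}.$$
These probabilities are nondecreasing in $s$. Since $\sum_sb_{js}=6$ and $\sum_ssb_{js}=3(K+1)$, for $i\ne j$ we have
$$\sum_s\pi_j(s)=\lambda\Gamma_1,\qquad\sum_s\pi_i(s)\pi_j(s)=\lambda^2\big(\Gamma_2+2\cdot\mathbf 1\{ij\text{ is an edge}\}\big),$$
where $\Gamma_1=\sum_ss+6$ and $\Gamma_2=\sum_ss^2+6(K+1)$.

Set $\gamma=\Gamma_1/(\lambda\Gamma_2(k-1/2))$, which exceeds $1$. The inequalities $\binom S2-\binom S3\le(S-1)_+\le\binom S2$ give
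$$\frac{K\,\mathcal W(B)}{\gamma\lambda^2}=\frac{\Gamma_2}2\big(k^2-(|B|-k)^2\big)-2e(B)+\vartheta_B,\qquad0\le\vartheta_B\le\frac14,$$
where $e(B)$ counts the edges inside $B$. The right side is at least $\Gamma_2k^2/2$ for an independent set of size $k$. For every other set it is at most $\Gamma_2k^2/2-7/4$. Accuracy $\varepsilon=\lambda^2/K$, which is inverse polynomial, therefore decides the problem.

(ii) Let $\gamma=2$. The state is a uniformly random edge, and exactly its two endpoints accept. The payoff is $1$ if $B$ contains exactly one endpoint, and $0$ otherwise. Hence $\mathcal U(B)=\mathcal W(B)$ is the fraction of edges cut by $B$, whose maximum is at least $1/2$. A loss of $\varepsilon\gamma$ with $\varepsilon=1/100$ would approximate the maximum cut within a factor $0.96$. Achieving any constant factor above $16/17$ is NP-hard (Håstad, 2001). ∎
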